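# Merge, Drop, Prune: A Short Proof for ILP with Bounded Partial Sums and Small Incidence Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Ordyniak and Ramanujan (2017) showed that Integer Linear Programming (ILP) is tractable when the incidence graph has small treewidth and the partial sums of constraints are bounded on feasible assignments. We give a short, self-contained proof. We create one table for each non-zero coefficient and one for each variable, and then shrink the tables by three local rules. Given a bound $\Gamma\ge1$ on the absolute values of the partial sums and a tree decomposition of width $k$ with $O(k(n+m))$ nodes, this solves an instance with $n$ variables and $m$ constraints in $O((2\Gamma+1)^{2k+1}k(n+m))$ arithmetic operations. Together with Lenstra's algorithm, the same rules reprove the other algorithmic result of that paper: for fixed $q$, mixed ILP with rational data is fixed-parameter tractable parameterized by $q$-torso-width.

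## Introduction

Many optimization problems in artificial intelligence are modeled as instances of the following NP-hard problem.

> **INTEGER LINEAR PROGRAMMING**
>
> *Input:* Linear inequalities with integer coefficients, and a linear objective with real coefficients.
>
> *Task:* Find an integer assignment that satisfies the inequalities and maximizes the objective.

One route to tractability is to restrict how variables and constraints interact. Bounded domains and bounded treewidth of the *primal graph* suffice (Jansen and Kratsch 2015), but this excludes every instance with a long constraint. Ganian, Ordyniak and Ramanujan (2017), henceforth GOR, removed this limitation by passing to the *incidence graph*. Their main theorem (Theorem 6 of GOR) solves ILP along a tree decomposition of that graph, provided that the partial sums of the constraints lie in $[-\Gamma,\Gamma]$ for all feasible assignments.

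Their proof attaches a set of records to each node of a nice tree decomposition and specifies what the records mean for the subinstance below that node. It then needs a lemma for each of four node types, with further cases for variables and constraints. The conference paper sketches one of these lemmas and states the other three. Del Pia (2025) recovers polynomial-time solvability for bounded incidence treewidth from a more general algorithm for separable constraints over finite domains. That argument uses branch decompositions, two families of projections and linked "shapes".

Our contribution is a proof in which correctness does not involve the decomposition. We cut the instance into tables with at most two columns and give three rewriting rules, each of which is safe whenever it applies. The decomposition only chooses an order in which the tables stay small. There are no node types and no subinstances attached to subtrees. The proof covers arbitrary signs and real objectives, returns an optimal assignment, and lowers the exponent from $2k+2$ to $2k+1$. The base of our bound is $2\Gamma+1$, the number of integers in $[-\Gamma,\Gamma]$. GOR write $\Gamma$ for this number, and we explain below why that cannot be taken literally.

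The ingredients are old. The schedule is variable elimination, also called bucket elimination (Bertelè and Brioschi 1972; Dechter 1999). The closest precedent for our tables is the work of Zhang and Poole (1996) on Bayesian networks. They split a conditional probability into one factor per parent, and combine factors by matching some coordinates and accumulating others. Our Merge rule is a maximization version of their operator. Partial sums serve as states in GOR and in Cunningham and Geelen (2007), and as auxiliary variables in Bienstock and Muñoz (2015). Handling each edge exactly once is also familiar from "introduce edge" nodes (Cygan et al. 2015). What we add is the observation that these ideas reduce the theorem of GOR to two short lemmas.

After the preliminaries we prove the theorem on incidence treewidth. A separate section applies the same lemmas to torso-width.

## Preliminaries

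### (Mixed) Integer Linear Programming

An ILP instance $I$ has a set $X$ of $n$ variables, a set $\mathcal F$ of $m$ constraints, and an objective $\eta=\sum_{x\in X}s_xx$. A constraint $A$ has the form $\sum_x c_{A,x}\,x\le b_A$ with integer data, and it *contains* $x$ if $c_{A,x}\neq0$. For an assignment $\alpha:X\to\mathbb Z$ and a set $Y\subseteq X$, we define the *partial sum*
$$A(\alpha|_Y)=\sum_{x\in Y}c_{A,x}\,\alpha(x),$$
and we write $A(\alpha)$ when $Y=X$. The assignment is *feasible* if $A(\alpha)\le b_A$ for all $A\in\mathcal F$. In a mixed instance (MILP), some variables range over $\mathbb R$. To *solve* an instance is to return an optimal feasible assignment, or to report correctly that the instance is infeasible or unbounded.

The *incidence graph* $H_I$ has vertex set $X\cup\mathcal F$, with an edge $xA$ whenever $A$ contains $x$. The *primal graph* $G_I$ has vertex set $X$, with an edge between any two variables contained in a common constraint. We assume that $H_I$ has no isolated vertices, since these can be dealt with separately in linear time.

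### Treewidth

A *tree decomposition* $(T,\chi)$ of a graph assigns a *bag* $\chi(t)$ of vertices to each node $t$ of a tree $T$. Every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The *width* is the largest bag size minus one, and the *treewidth* $\mathrm{tw}$ is the least possible width. We use two elementary facts: every clique lies in a bag, and a graph with $N$ vertices and treewidth at most $k$ has at most $kN$ edges.

### Parameterized Complexity

A problem is *fixed-parameter tractable* in $k$ if it can be solved in time $f(k)|I|^{O(1)}$ for a computable function $f$. Our explicit time bounds count arithmetic operations, comparisons and array accesses at unit cost. The next two results are used only for torso-width.

**Proposition 1** (Lenstra 1983; Kannan 1987). *Solving MILP with rational data is fixed-parameter tractable in the number of integer variables.*

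**Proposition 2** (Bodlaender 1996). *Computing a tree decomposition of minimum width is fixed-parameter tractable in the treewidth.*

## Incidence Treewidth

### The Algorithm

We prove the following form of Theorem 6 of GOR. As in their proof, the algorithm is given $\Gamma$, and the decomposition has $O(k(n+m))$ nodes. The decomposition need not be nice or optimal.

**Theorem 3.** *Let $I$ be an ILP instance, and let $\Gamma\ge1$ be an integer such that $|A(\alpha|_Y)|\le\Gamma$ for every feasible $\alpha$, every $A\in\mathcal F$ and every $Y\subseteq X$. Given $\Gamma$ and a tree decomposition of $H_I$ of width $k$ with $O(k(n+m))$ nodes, $I$ can be solved in time*
$$O\big((2\Gamma+1)^{2k+1}\,k\,(n+m)\big).$$

Informally, a row of a table proposes values for some variables and contributes amounts to some constraints. Proposals must agree, and contributions add up.

Formally, fix an interval $D$ of $d$ integers and a finite set $V$ of *columns*. Each column is either a variable or a constraint $A$ with a bound $b_A$. A *row* has a *scope* $S\subseteq V$, an integer entry in each column of $S$, and a real *profit*. A *table* is a finite set of rows with a common scope.

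Rows are *compatible* if no two of them have different entries at the same variable. The *sum* of compatible rows is a row on the union of their scopes. It has their common entry at each variable, the total of their entries at each constraint, and the total of their profits.

A *selection* from a family of tables is a compatible choice of one row from each table. Its profit is that of its sum. A selection is

- *feasible* if its sum has entry at most $b_A$ at every constraint $A$ in its scope, and
- *tame* if the sum of any subset of its rows has all its entries in $D$.

We rewrite a family of tables by three rules.

- **Merge.** Replace two tables by the table of all sums of two compatible rows, one from each.
- **Drop.** If a column $v$ occurs in only one table, remove it from that table. If $v$ is a constraint, first delete the rows whose entry at $v$ exceeds $b_v$.
- **Prune.** In one table, delete all rows with an entry outside $D$. Among rows with identical entries, keep just one of maximum profit.

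**Lemma 4.** *Each application of a rule has the following properties.*

*(a) Every feasible selection after it comes from a feasible selection before it with the same profit.*

*(b) Every tame feasible selection before it yields a tame feasible selection after it with at least the same profit.*

*Proof.* For Merge, replacing two selected rows by their sum changes neither compatibility with the other rows nor the overall sum, and it creates no new subset sums.

For Drop, the column $v$ occurs in only one selected row. It therefore plays no part in compatibility, and that row's entry at $v$ is the entry of the overall sum. So the deleted rows are exactly those that violate feasibility at $v$, and all other columns and all profits are unaffected.

For Prune, (a) holds because rows are only deleted. For (b), a tame selection has no row with an entry outside $D$, and its row in the pruned table can be exchanged for the retained row with the same entries. ∎

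It remains to apply the rules in a good order.

**Lemma 5.** *Suppose we are given a tree decomposition $(T,\chi)$ of width at most $k$ of a graph on $V$, where $k\ge 1$, and tables with $L$ rows in total whose scopes each lie in a bag. In time*
$$O\big(k\,d^{k+1}(L+|V|d^k)+k|V(T)|\big)$$
*we can find a feasible selection at least as profitable as every tame feasible selection, or report correctly that no tame feasible selection exists.*

*Proof.* We prune every input table, and we prune the result of every Merge and Drop. If a table is ever empty, we stop: by Lemma 4(b), no tame feasible selection exists. To *eliminate* a column $v$, we take one table containing $v$, merge the other tables containing $v$ into it one at a time, and drop $v$.

Root $T$ and repeat the following step. Choose a childless node $t$, eliminate each column of $\chi(t)$ that is not in the bag of its parent, and delete $t$. At the root, eliminate the whole bag.

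Throughout, every scope lies in a remaining bag. Indeed, if $v$ is eliminated at $t$, then $\chi(t)$ is the only remaining bag containing $v$. Hence all tables merged for $v$ have their scopes in $\chi(t)$, and so does the result. Once these eliminations are finished, every scope inside $\chi(t)$ also lies in the parent's bag.

At the end all scopes are empty, so each table has exactly one row. These rows form the only selection, and it is feasible. By Lemma 4(b), it is at least as profitable as every tame feasible selection of the input. By Lemma 4(a), it comes from a feasible selection of the input with the same profit. We recover that selection by storing with each row pointers to the rows it was made from.

For the running time, we keep a list of the tables containing each column, and we prune a table with scope $S$ by writing its rows into an array indexed by $D^S$. A pruned table has at most $d^{k+1}$ rows, so merging a table $R$ into it and pruning the result costs $O(kd^{k+1}|R|)$. Each such $R$ is an input table or the outcome of an earlier elimination, and it is consumed by the merge. There are at most $|V|$ outcomes, each with at most $d^k$ rows. All merges thus cost $O(kd^{k+1}(L+|V|d^k))$. This also covers the initial pruning and the drops. Traversing $T$ costs $O(k|V(T)|)$. ∎

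*Proof of Theorem 3.* Let $V=X\cup\mathcal F$ and $D=\{-\Gamma,\dots,\Gamma\}$, so that $d=2\Gamma+1$. We create the following tables, each with one row for every $a\in D$.

| One table for each | Scope | Entries of the row | Profit |
|---|---|---|---|
| variable $x$ | $x$ | $a$ | $s_xa$ |
| edge $xA$ of $H_I$ | $x,\ A$ | $a,\ c_{A,x}a$ | $0$ |

In a selection, all rows containing $x$ have the same entry $\alpha(x)$ there, and this entry determines those rows. Hence selections correspond exactly to maps $\alpha:X\to D$. The sum of the selection for $\alpha$ has entry $A(\alpha)$ at $A$ and profit $\eta(\alpha)$. So the selection is feasible if and only if $\alpha$ is.

Now let $\alpha:X\to\mathbb Z$ be any feasible assignment. It takes values in $D$, since each $x$ is contained in some $A$ and $|\alpha(x)|\le|c_{A,x}\alpha(x)|\le\Gamma$. Its selection is tame, since every entry of a subset sum is a value $\alpha(x)$ or a partial sum $A(\alpha|_Y)$. Every scope is a vertex or an edge of $H_I$ and so lies in a bag. Therefore Lemma 5 solves $I$.

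Finally, $H_I$ has at most $k(n+m)$ edges, so $L\le d(k+1)(n+m)\le 2d^k(n+m)$. Also $k|V(T)|=O(k^2(n+m))$ and $k\le d^k$. The total time is $O(d^{2k+1}k(n+m))$. ∎

### Discussion

**What was removed.** Merge and Drop do the work of join and forget nodes, but they can be checked without saying what a table means. In the records of GOR, a term $c_{A,x}x$ with both $x$ and $A$ in a bag is counted on both sides of a join, so the join must correct for this. Here each term starts in exactly one table. Leaf and introduce nodes have no counterpart.

**The base of the exponential.** GOR print their bound as $O(\Gamma^{2k+2}k(n+m))$. Their records have entries in $[-\Gamma,\Gamma]$, and their count of records treats this range as having $\Gamma$ values. With the exact count, their bound is $O((2\Gamma+1)^{2k+2}k(n+m))$, which Theorem 3 improves by a factor of $2\Gamma+1$. Theorem 3 also implies the printed bound for each fixed $k$.

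We do not claim the printed bound with a constant independent of $k$, because that reading fails unless P = NP. To see this, take a graph on $p\ge3$ vertices and add a disjoint $p$-clique. Express INDEPENDENT SET by the constraints $0\le x_u\le1$, and $x_u+x_v\le1$ for each edge $uv$. Then $\Gamma=1$, and the clique forces incidence treewidth at least $p-1$. Two bags of $p$ variables, together with one bag of size at most three per constraint, attain this width. So an optimal nice decomposition can be built in polynomial time, and the literal bound would be polynomial.

## Torso-width

Fix an integer $q\ge0$ and a MILP instance $I$. Let $B$ be the set of integer variables $x$ for which $I$ has constraints $\ell_x\le x\le u_x$ with $u_x-\ell_x\le q$, and let $U=X\setminus B$. We write $N(C)$ for the set of vertices outside $C$ that have a neighbor in $C$ in $G_I$.

For $U\subseteq P\subseteq X$, the *torso* $G_P$ is obtained from $G_I$ by deleting $P$ and turning $N(C)$ into a clique for each component $C$ of $G_I[P]$. The *$q$-torso-width* of $I$ is the least $k$ such that, for some such $P$, we have $\mathrm{tw}(G_P)\le k$ and every component of $G_I[P]$ has at most $k$ integer variables. (Making all of $N(P)$ a single clique can only increase the parameter, so our result covers that convention too.)

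GOR observed that the choice $P=U$ loses at most a factor of two. We include a proof.

**Lemma 6.** *If $I$ has $q$-torso-width $k$, then $\mathrm{tw}(G_U)\le2k$ and every component of $G_I[U]$ has at most $k$ integer variables.*

*Proof.* Let $P$ attain $k$. Each component $C'$ of $G_I[U]$ lies in a component $C$ of $G_I[P]$, which gives the second claim.

Take a decomposition of $G_P$ of width at most $k$. For each component $C$ of $G_I[P]$, attach the new bag $N(C)\cup(C\cap B)$ to a bag containing the clique $N(C)$. The new bag has at most $2k+1$ elements. It contains every edge of $G_I[B]$ that meets $C$, and it contains $N(C')$ for every component $C'\subseteq C$ of $G_I[U]$. All other edges of $G_U$ are edges of $G_P$. We thus obtain a decomposition of $G_U$ of width at most $2k$. ∎

We can now derive Theorem 5 of GOR.

**Theorem 7.** *For fixed $q$, solving MILP with rational data is fixed-parameter tractable in the $q$-torso-width.*

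*Proof.* Let $k$ be the $q$-torso-width. By Lemma 6 and Proposition 2, we can compute a decomposition of $G_U$ of width at most $2k$. Shift each $x\in B$ by $\ell_x$, so that its feasible values lie in $D=\{0,\dots,q\}$. We take $V=B$ and create three kinds of tables.

1. For each $x\in B$, a table has one row for each $a\in D$, with entry $a$ and profit $s_xa$.
2. For each constraint whose variables all lie in $B$, a table lists its satisfying assignments over $D$, with profit $0$.
3. For each component $C$ of $G_I[U]$, a table has scope $N(C)$. For each $\tau:N(C)\to D$, we substitute $\tau$ into the constraints that meet $C$ and maximize $\sum_{x\in C}s_xx$ subject to them. If this program is feasible, then $\tau$ is a row. Its profit is the optimum, or $+\infty$ if the program is unbounded.

Each scope is a clique of $G_U$, so it lies in a bag and has at most $2k+1$ elements. Each program in item 3 has at most $k$ integer variables. By Proposition 1, all tables can be built in fixed-parameter time.

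A constraint that meets $U$ meets exactly one component $C$, and its other variables lie in $N(C)$. Once $B$ is assigned, the programs in item 3 are therefore independent. Hence selections correspond to those assignments of $B$ that extend to feasible assignments of $I$, and the profit of a selection is the supremum of $\eta$ over its extensions.

There are no constraint columns, so every selection is feasible and tame. Lemma 5 thus finds a best selection or reports that none exists. Its algorithm only adds and compares profits, so the value $+\infty$ does no harm. If the best profit is $+\infty$, then $I$ is unbounded. Otherwise, the optimal solutions of the selected programs complete the selection to an optimal assignment. ∎

## Concluding Notes

Both algorithms of GOR are instances of one elimination procedure and differ only in their initial tables. For incidence treewidth, the tables are read directly from the coefficients. For torso-width, some of them are filled in by Lenstra's algorithm.

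The factor two in the exponent of Theorem 3 comes from trying all pairs of rows in Merge. On constraint columns, this step is a multidimensional $(\max,+)$-convolution. We leave open whether the factor can be reduced for arbitrary real objectives.
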